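# Dimensional reduction at jamming as a change of measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz, Hwang and Urbani argued by matched asymptotics that multilayer networks jam with the exponents of hard spheres, although their Parisi equations are $K$-dimensional. We derive this reduction directly. Two balls tangent to the constraint surface trap the Parisi solution between two copies of the one-dimensional one. Girsanov's formula then shows that the distance of the field from the surface behaves as the perceptron field, up to a density that tends to one. A sum rule for two replicas fixes the remaining exponent and gives isostaticity. The scaling forms are obtained as conclusions, with no ansatz for their shape.

A system of continuous variables jams when its constraints can no longer all be met. For spheres in infinite dimension, the small gaps and weak forces at that point follow power laws, which were computed with full replica symmetry breaking (fRSB) [1]. The non-convex perceptron has the same exponents [2,3]. Parisi and Zamponi proved a relation between them within the scaling equations [5], and a recent preprint derives them from the microscopic perceptron model [6].

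In all these problems a constraint depends on one effective field. In a network with $K$ hidden units it depends on $K$ fields, so a new universality class could appear. Franz, Hwang and Urbani (FHU) found that it does not [4]. They expand the two Parisi equations in three domains around the constraint surface, supposing a regular dependence on the tangential coordinates. They then match the expansions and fix the last exponent by an identity involving third derivatives. Forces require a further computation in the UNSAT phase.

Here we replace this construction by a comparison, a change of measure and a sum rule. The control representation that we use comes from [7,8], and the explicit weight of a Parisi path is familiar from [9]. For one field, [6] already describes gaps and forces by martingales and relates their distributions to the mass of the boundary layer. The product of a force and a gap in our sum rule recalls Wyart's stability argument [10]. The proof is outlined below and given in full in the Supplementary Material (SM).

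***Definition.*** A machine is specified by its allowed region $\mathcal R=\{h\in\mathbb R^K:\Delta(h)\ge0\}$. Let $D$ be the signed distance to $\partial\mathcal R$, positive inside, and let $D_-=\max(-D,0)$. A boundary point is *$r$-regular* if $\mathcal R$ and its complement each contain an open ball of radius $r\le1$ tangent there. We treat two types of region.

- **(S)** Each $B\in\partial\mathcal R$ is $r(B)$-regular, with $r(B)=c(1+|B|)^{-C}$. Within distance $r(B)$ of $B$, the first three derivatives of $D$ are continuous and bounded by $1/r(B)$.
- **(U)** $\mathcal R$ is a finite union of closed half-spaces.

These types contain the three machines of FHU. The parity machine, $\Delta=\prod_ih_i-\sigma$ with $\sigma\ne0$, is of type (S) because $|\nabla\Delta|\ge K|\sigma|/|h|$ on the boundary. So is the soft committee, $\Delta=\sum_i\operatorname{erf}h_i-\sigma$, whose second and third derivatives are at most $C(1+|h|)^2|\nabla\Delta|$. The ReLU region is the union of the half-spaces $\sum_{i\in I}(h_i-\sigma)\ge K\sigma$ over nonempty $I$.

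Write $s=1-q$ and $\lambda(q)=\int_q^1x$. The Parisi equations are

$$\mathcal Nf:=\partial_qf+\tfrac12\nabla^2f+\tfrac12x|\nabla f|^2=0,\qquad \partial_qP=\tfrac12\nabla^2P-x\nabla\!\cdot(P\nabla f).\tag1$$

We work at the jamming point, where $f\simeq-D_-^2/2\lambda$ as $q\to1$. This limit uses the invariance of (1) under $x\to x/\epsilon$, $f\to\epsilon f$, so $x$ is unbounded. The function $P$ is the density of the process

$$dX_q=x\nabla f(q,X_q)\,dq+dW_q .\tag2$$

It starts at some $q_0<1$ from a positive continuous density with Gaussian tails. The final field, the gap and the force are

$$Y=X_1,\qquad g=D(Y),\qquad m=\lim_{q\to1}D_-(X_q)/\lambda(q).$$

Using $\Delta$ in place of $D$ multiplies small gaps and forces by local factors. These do not affect the exponents if they lie between two powers of $1+|h|$.

We keep two hypotheses of FHU.

- **(H1) Power law.** On $[q_0,1)$ the function $x$ is $C^1$, positive and nondecreasing, and $sx/\lambda\to\omega:=1-1/\kappa$, with $1<\kappa<2$.
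- **(H2) Marginal stability.** On $[q_0,1)$, $\alpha\,\mathbb E|\nabla\nabla f(q,X_q)|^2=\lambda^{-2}$. Here $\alpha$ is the number of constraints per weight.

The perceptron is the case $K=1$, $\mathcal R=[0,\infty)$, for which we write $\varphi,Z$ in place of $f,X$. Its scaling equations, shared with hard spheres, are [1,3]

$$F''+\omega F'^2+tF'=\tfrac2\kappa F,\qquad Ap_0:=\tfrac12p_0''-\tfrac12tp_0'-\omega(F'p_0)'=\tfrac\gamma2p_0 .\tag3$$

Here $F\sim-t^2/2$ at $-\infty$, $F\to0$ at $+\infty$, and $p_0$ is positive with polynomial growth. These equations determine $\gamma$ as a function of $\kappa$. Set

$$\nu=\frac{1-\gamma}2,\qquad\theta=\frac{2\omega-\gamma}{1-2\omega},\qquad H=-F''.$$

The condition that selects $\kappa$ is $\int p_0H'^2=2\omega\int p_0H^2(1-H)$. In our notation, Theorem 9 of [5] states that the difference of its two sides equals $(\nu-\omega)\int p_0H(1-H)$, and the last integral is positive. The condition is therefore

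$$\nu=\omega .\tag4$$

Equations (3) and (4) give $\kappa\simeq1.41574$, $\gamma\simeq0.41269$ and $\theta\simeq0.42311$ [1,6].

***Main result.***

**Theorem.** *Let $\mathcal R$ be of type (S) or (U), and assume (H1). Let $B$ be a point near which $\partial\mathcal R$ is smooth, with inward normal $n$.*

*(i) As $q\to1$, $(\lambda/s)\,f(q,B+t\sqrt s\,n)\to F(t)$.*

*(ii) Let $1-q_1=s^\eta$ with $0<\eta\le\frac12$. On the event that $X_{q_1}$ lies in a fixed small ball around $B$, the law of $D(X_q)/\sqrt s$ is asymptotically proportional to $p_0(t)\,dt$ on bounded intervals.*

*(iii) As $\epsilon\to0$, $\mathbb P(0<g<\epsilon)=\epsilon^{1-\gamma+o(1)}$ and $\mathbb P(0<m<\epsilon)=\epsilon^{1+\theta+o(1)}$.*

*(iv) Assume also (H2). Then jamming is isostatic: $\alpha\,\mathbb P(m>0)=1$. Moreover $\kappa$ satisfies the hard-sphere equation (4). For type (S) this last statement assumes $\nu<2\omega$, which is automatic if $\kappa\ge4/3$.*

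The field moves by $o(1)$ after $q_1$. Thus (ii) is the factorization of $P$ into a local weight and a profile that does not depend on $B$. The inequality $\nu<2\omega$ says that the boundary layer dominates the curvature corrections. FHU use this dominance when they keep only the layer in their equation for $\kappa$.

***Analytical approach.*** Since $|\nabla D|=1$, the function $\varphi(q,D)$ reproduces the nonlinear term of (1) exactly. Its only error is the bounded drift $\frac12\nabla^2D$. Comparison with the two tangent balls therefore gives, near the boundary,

$$\varphi(q,D-Ls)\le f\le\varphi(q,D+Ls).\tag5$$

The shift $Ls$ is much smaller than the width $\sqrt s$ of the layer.

Next, the law of (2) has density $\exp\int x\,df$ with respect to Brownian motion. After an integration by parts this involves only the values of $f$. Hence (5), with no estimate on derivatives, shows that $D(X)$ has asymptotically the law of $Z$. This is the dimensional reduction.

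Finally, take two replicas that coincide up to $q$ and are independent afterwards, and mark the second with a prime. Marginal stability gives the exact identity

$$\mathbb E\big[m\,n(Y)\cdot(Y'-Y)\big]=b\,s,\qquad b\text{ constant}.\tag6$$

Up to curvature, the left side is $\mathbb E[mg']$. The product $mg'$ is nonzero only in the layer, which has mass $s^\nu$, and there it is of order $s/\lambda$. So $s^{\nu+1-\omega}$ is of order $s$, which is (4).

***Conclusions.*** The hard-sphere exponents arise because the distance to the constraint surface follows the perceptron process.

Like the result of FHU, the theorem concerns the replica equations. It does not justify the replica method or construct a solution satisfying (H1) and (H2). Indeed, (6) excludes such a solution for the ReLU machine with $\sigma>0$ if the fRSB branch extends down to the smallest overlap (SM, Sec. V).

We do not claim (iii) or (iv) for salient corners, as in the correlated perceptron or the parity machine at $\sigma=0$. The wedge argument of FHU does not cover these either: in a quadrant, the field ends at the vertex with positive probability.

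---

# Supplementary Material

## I. Formalism

An event is *negligible* if its probability is $O(s^k)$ for every $k$. We write $U\prec V$, or $U=O_\prec(V)$, if for each $\eta>0$ we have $|U|\le s^{-\eta}V$ outside a negligible event. The quantities that we average have moments bounded by powers of $1/s$, so negligible events may be dropped. We put $\delta W=W_1-W_q$ and denote the past by $\mathcal F_q$.

By (H1), $\lambda=s^{\omega+o(1)}$ and $x\asymp\lambda/s$. Also $\int_q^1\lambda^{-j}\le Cs/\lambda^j$ for $j=1,2$.

**The solution at jamming.** We define $f$ by the control representation [7,8] with a hard terminal constraint:

$$-f(q,h)=\inf\Big\{\mathbb E\int_q^1\frac{|a_p|^2}{2x(p)}dp\ :\ a\text{ adapted},\ \ h+\int_q^1a_p\,dp+\delta W\in\mathcal R\ \text{a.s.}\Big\}.$$

Dynamic programming and interior parabolic estimates show that $f$ solves (1) for $q<1$. It is smooth in $h$, with polynomially bounded derivatives. Moreover,

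$$(D_--C\sqrt s)_+^2\le-2\lambda f\le D_-^2+Cs,\qquad\nabla\nabla f\ge-\frac1\lambda,\qquad\lambda|\nabla f|\le D_-+C\sqrt s.\tag{S1}$$

The first inequality is Cauchy–Schwarz. For the second, let $B$ be a point of $\mathcal R$ nearest to $h$, and use the control $a_p=x(p)\big[(B-h)/\lambda(q)-\int_q^pdW/\lambda\big]$.

Replacing $a$ by $a-xv/\lambda(q)$ moves the starting point by $v$, and changes the cost by a quadratic in $v$ with Hessian $1/\lambda$. This gives the third inequality. It implies $0\ge f(q,h+\lambda\nabla f)\ge f+\lambda|\nabla f|^2/2$, and hence the fourth.

**Comparison.** Let $u$ be smooth, with gradient of at most linear growth.

- (a) If $\mathcal Nu\le0$ and $u\ge-C(D_-^2+s)/\lambda$, then $f\le u$.
- (b) If $\mathcal Nu\ge0$, $u\le0$, and $u\to-\infty$ locally uniformly off $\mathcal R$ as $q\to1$, then $f\ge u$.

Both follow from Itô's formula along a controlled path,

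$$du-\frac{|a|^2}{2x}dq=\Big(\mathcal Nu-\frac{|a-x\nabla u|^2}{2x}\Big)dq+\nabla u\cdot dW .$$

For (a), take any admissible $a$ of finite cost, and note that $\mathbb ED_-(X_q)^2=o(\lambda)$ by Cauchy–Schwarz. For (b), take $a=x\nabla u$. The identity bounds its cost by $-u$ and forces $X_1\in\mathcal R$. The choice $u=f$ shows that (2) is optimal and that $Y\in\mathcal R$.

**The process.** The gradient $M_q=\nabla f(q,X_q)$ is a martingale, with $dM=\nabla\nabla f\,dW$. By the formulas of Girsanov and Itô, the law of $X$ on $[q_0,q]$ has density

$$\exp\int_{q_0}^qx\,df=\exp\Big([xf]_{q_0}^q-\int_{q_0}^qf\,dx\Big)\tag{S2}$$

with respect to Brownian motion with the same initial law.

Since $f\le0$, Itô's formula also gives $\frac12\int x|M|^2+\int M\cdot dW\le-f(q_0,X_{q_0})$. As $x\ge x(q_0)>0$, the exponential martingale inequality shows that $\int_{q_0}^1x|M|^2$ has all moments. By Cauchy–Schwarz and the Hölder continuity of $W$, so does

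$$\Lambda=|Y|+\sup_q|Y-X_q|/\sqrt{\lambda(q)} .$$

**One dimension.** Here the control problem is convex, so $\varphi$ is concave and nondecreasing, and $-1/\lambda\le\varphi''\le0$. The martingales $\varphi'(q,Z_q)$ and $Z_q+\lambda\varphi'(q,Z_q)$ therefore have quadratic variation rates at most $\lambda^{-2}$ and $1$. The second converges to $g\ge0$, so it is nonnegative. Consequently

$$z_-\le\lambda\varphi'\le z_-+C\sqrt s,\qquad x\varphi'\le\frac{x|\varphi(q,0)|}z\le\frac Cz\quad(z>0).\tag{S3}$$

The first martingale thus converges to $m$. Uniformly in the starting point,

$$Z_q=g-\lambda m+O_\prec(\sqrt s).\tag{S4}$$

Now start from $|Z_q|\le\sqrt s$. Then $g$ and $\lambda m$ have second moments $O(s)$. The integrated drift is nonnegative and has mean $\lambda\mathbb Em$, and $g\ge0$. Hence

$$\mathbb Eg\ge\mathbb E(Z_q+\delta W)_+\ge c\sqrt s,\qquad\lambda\mathbb Em\ge\mathbb E(Z_q+\delta W)_-\ge c\sqrt s .$$

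By the Paley–Zygmund and Chebyshev inequalities,

$$\text{each of }g,\ \lambda m\text{ lies in }[c\sqrt s,C\sqrt s]\text{ with probability at least }c.\tag{S5}$$

## II. Scaling near the SAT/UNSAT threshold

### 1. The equation for $f$

**Lemma 1.** *If $B$ is $r$-regular and $s\le cr^2$, then (5) holds at $h=B+zn$ for $|z|\le r/2$, with $L=C/r$.*

*Proof.* Let $\rho(y)$ be a smoothing of $|y|$ that equals $|y|$ for $|y|\ge r/2$. Choose it so that $\rho\le r/2$ elsewhere, $|\nabla\rho|\le1$ and $|\nabla^2\rho|\le C/r$. For $u=\varphi(q,\tilde D\mp Ls)$ we have

$$\mathcal Nu=\big(\pm L+\tfrac12\nabla^2\tilde D\big)\varphi'-\tfrac12\big(1-|\nabla\tilde D|^2\big)\big(\varphi''+x\varphi'^2\big).$$

For the inner ball, with center $o$, take the upper sign and $\tilde D=r-\rho(h-o)$. The last term is present only where the argument of $\varphi$ is at least $r/4$. There $\varphi''+x\varphi'^2\le(C/r)\varphi'$ by (S3). So $\mathcal Nu\ge0$, and (b) applies.

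For the outer ball, with center $o'$, take the lower sign and $\tilde D=\rho(h-o')-r$. The last term is present only where the argument is at most $-r/4$. There $\varphi''+x\varphi'^2\ge-1/\lambda+xr^2/16\lambda^2\ge0$. So $\mathcal Nu\le0$, and (a) applies because $\tilde D_-\le D_-$.

At $h=B+zn$ both choices of $\tilde D$ equal $z=D(h)$. ∎

### 2. The equation for $P$

Put $s_1=1-q_1$ and $r=s_1^{\omega/10}$. Let $G$ be the event that $X_{q_1}$ is within $r/8$ of $\partial\mathcal R$ and that all boundary points within $r$ of it are $r$-regular.

**Lemma 2.** *Fix $k$. On $G$, outside an event negligible in $s_1$, every measurable set $\mathcal A$ of paths on $[q_1,1)$ satisfies*

$$\mathbb P\big(D(X)\in\mathcal A\mid\mathcal F_{q_1}\big)=\big(1+O(s_1^{\omega/4})\big)\,\mathbb P\big(Z\in\mathcal A\mid Z_{q_1}=D(X_{q_1})\big)+O(s_1^k).$$

*Proof.* Stop when $|X_q-X_{q_1}|\ge r/8$ or $D_-(X_q)\ge\sqrt\lambda/r$. This requires $\Lambda\ge1/r$, so it is negligible. Put $e=f-\varphi(q,D)$. Before stopping, Lemma 1 and (S3) give

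$$|\nabla^2D|\le C/r,\qquad\varphi'\le C/(r\sqrt\lambda),\qquad|e|\le Cs/(r^2\sqrt\lambda).$$

Itô's formula gives $de=\nabla e\cdot dW+\frac12\big(x|\nabla e|^2-\varphi'\nabla^2D\big)dq$. The Girsanov density that changes the drift from $x\nabla f$ to $x\varphi'\nabla D$ therefore has logarithm

$$-\int x\nabla e\cdot dW-\frac12\int x^2|\nabla e|^2dq=-[xe]+\int e\,dx-\frac12\int x\varphi'\nabla^2D\,dq .$$

Integration by parts gives $\int_{q_1}^1s\lambda^{-1/2}dx\le\int_{q_1}^1x\lambda^{-1/2}dq=2\sqrt{\lambda(q_1)}$. So each term on the right is at most $C\sqrt{\lambda(q_1)}/r^2\le s_1^{\omega/4}$ in absolute value, on every path.

Under the new measure, $D(X)$ has unit diffusivity and drift $x\varphi'+\frac12\nabla^2D$. Remove the last term by a second Girsanov transformation. Its square integrates to at most $Cs_1/r^2$. We may thus stop also when the logarithm of the second density reaches $\pm s_1^{1/4}$, and this is again negligible.

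Until it is stopped, $D(X)$ now solves the equation for $Z$. The total density is $1+O(s_1^{\omega/4})$, so stopping is negligible under both measures. Markov's inequality gives the conditional statement. ∎

### 3. The one-dimensional profile

This step does not involve $K$. FHU take it from the perceptron theory. We prove it because (H1) is only asymptotic.

**Lemma 3.** *Equations (3) have a solution with $0<\nu<\frac12$. Let $Z_{q_1}$ have a sub-probability law giving mass $\mu$ to $|z|\le\sqrt{s_1}$. For each $\epsilon>0$, all small $s_1$, $s\le s_1^2$ and $\ell\ge1$,*

$$c\mu\,(s/s_1)^{\nu+\epsilon}\le\mathbb P(|Z_q|\le\ell\sqrt s)\le C\ell^C(s/s_1)^{\nu-\epsilon}.$$

*If $\mu\ge c\sqrt{s_1}$, the law of $Z_q/\sqrt s$ is asymptotically proportional to $p_0(t)\,dt$ on bounded intervals as $s_1\to0$.*

*Proof.* For $\lambda=s^\omega$, scale invariance gives $\varphi=(s/\lambda)F(z/\sqrt s)$, and (1) becomes the first equation of (3).

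In general, $F_q(t)=\lambda\varphi(q,t\sqrt s)/s$ is the value of the control problem on a unit interval with profile $v\mapsto sx(1-sv)/\lambda(q)$. The ratio of this profile to $\omega v^{\omega-1}$ tends to one and lies between $cv^\epsilon$ and $Cv^{-\epsilon}$. The optimal control for either profile is that profile times a martingale with second moment $O(1+t^2)$. Using it for the other profile changes the cost by $o(1)(1+t^2)$. Thus $F_q\to F$, and the convergence is locally $C^2$ by interior estimates.

The operator $A$ is self-adjoint for the weight $e^{-t^2/2-2\omega F}$. This weight is strongly log-concave, so the spectrum is discrete. The potential $\omega H$ is nonconstant and lies in $[0,\omega]$. Hence the top eigenvalue $\gamma/2$ is simple, lies in $(0,\omega)$, and has a positive eigenfunction $p_0$.

In the variables $\tau=-\log s$ and $t=z/\sqrt s$, the density $p$ of $Z$ obeys $\partial_\tau p=A_\tau p$. Here $A_\tau$ is $A$ with $\omega F$ replaced by $(sx/\lambda)F_q$. Let $w=(1+t^2)^k$ with $k$ large. Then $A_\tau w\le-w$ outside a fixed interval $I$, and likewise for $A$. Comparison with $w$ shows that $p_0$, and then $p_0'$, grow at most polynomially. Increase $k$ so that $(A_\tau-A)p_0=o(w)$ as $|t|\to\infty$, uniformly in $\tau$.

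For small $\delta$ and then large $\tau$, we get

$$\pm\big[A_\tau(p_0\pm\delta w)-\tfrac\gamma2p_0\big]\le\epsilon p_0 .$$

So $e^{(\gamma/2\pm\epsilon)\tau}(p_0\pm\delta w)$ are a supersolution and a subsolution. One unit of $\tau$ after the start, $p\le C/\sqrt{s_1}$ everywhere and $p\ge c\mu/\sqrt{s_1}$ on any fixed interval, because the drift is uniformly Lipschitz. The maximum principle now gives both bounds.

For the shape, Harnack's inequality and the subsolution bound $p(\tau+v,\cdot)$ on $I$ by $Ce^{(\gamma/2-\epsilon)v}p(\tau,0)$, for $v\le-1$. Comparison with $w$ outside $I$ then gives

$$p(\tau+v,t)\le Cw(t)\big[e^{(\gamma/2-\epsilon)v}p(\tau,0)+e^{-v}s\,s_1^{-3/2}\big].$$

This extends to $v\le1$ because $A_\tau w\le Cw$. If $\mu\ge c\sqrt{s_1}$, then $p(\tau,0)\ge c$, while $s\,s_1^{-3/2}\to0$.

Every subsequential limit of $p(\tau+v,t)/p(\tau,0)$ thus solves $\partial_vp=Ap$ and is $O(e^{(\gamma/2-\epsilon)v}w)$ as $v\to-\infty$. For $\epsilon$ below the spectral gap, only the top eigenfunction can occur in such a solution. ∎

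Part (i) follows from Lemma 1 and $F_q\to F$.

For (ii), note that (S2) gives $P(q_1,h)\ge c\,e^{xf(q_1,h)}\ge c$ when $h$ is near $B$ and $|D(h)|\le\sqrt{s_1}$. This set therefore has mass at least $c\sqrt{s_1}$. Paths starting near $B$ but outside $G$ reach the layer only on a negligible event, by the bound on $\Lambda$. Lemmas 2 and 3 prove (ii), and also give

$$\mathbb P\big(|D(X_q)|\le\sqrt s,\ X_q\text{ near }B\big)\ge s^{\nu+o(1)},\tag{S6}$$

since $\eta$ can be arbitrarily small.

## III. Gap and force distributions

Here and in Sec. IV, $\mathcal R$ is of type (S). Apply Lemma 2 with $q_1=q$. Outside a negligible event, either $G$ holds or $D(X_q)>r/8$. In the second case the path stays in $\mathcal R$, so $m=0$ and $|Y-X_q|\prec\sqrt s$ by (S1). In the first case (S4) applies. Thus $m$ exists, $gm=0$, and

$$D(X_q)=g-\lambda m+O_\prec(\sqrt s).\tag{S7}$$

In particular $m>1/s$ is negligible, so $m$ has all moments. By (S1) and (S7), $M$ is bounded in every $L^k$ and $|M_1|\le m$.

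Equation (2) gives $(Y-X_q)/\lambda\to M_1$. If $Y\in\partial\mathcal R$, it follows that $m=(n(Y)\cdot M_1)_+$. Hence $M_1=m\,n(Y)$, which we read as zero when $m=0$.

Let $S_\eta=\{g+\lambda m\le s^{1/2-\eta}\}$. Equation (S7) and Lemmas 2 and 3, with $s_1=s^\eta$, give

$$\mathbb P(S_\eta)\le s^{\nu-O(\eta)}.\tag{S8}$$

Conversely, (S6), Lemma 2 at time $q$, and (S5) show that each of $g$ and $\lambda m$ lies in $[c\sqrt s,C\sqrt s]$ with probability at least $s^{\nu+o(1)}$. For gaps choose $\epsilon\asymp\sqrt s$, and for forces choose $\epsilon\asymp\sqrt s/\lambda$. The exponents are $2\nu=1-\gamma$ and $\nu/(\frac12-\omega)=1+\theta$. This proves (iii).

The same estimates apply to two replicas. If $mg'>0$, then $g=m'=0$, and (S7) for both replicas gives $g'+\lambda m\prec\sqrt s$. So (S8) bounds $\mathbb E[mg']$ from above. Conditional independence, (S5) and (S6) bound it from below. Hence

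$$\mathbb E[mg']=s^{1-\omega+\nu+o(1)}.\tag{S9}$$

## IV. Isostaticity and the value of $\kappa$

**The sum rules.** Along (2), the drift of $\nabla^2f$ is $-x|\nabla\nabla f|^2$. By (H2) its mean is $-x/\alpha\lambda^2$, so

$$\mathbb E\,\nabla^2f=-\frac1{\alpha\lambda}-b$$

for a constant $b$. The process $Y_q=X_q+\lambda M_q$ is a martingale with limit $Y$, and $dY_q=(1+\lambda\nabla\nabla f)\,dW$. For $\zeta=Y'-Y$, Itô's isometry gives

$$\mathbb E[M_1\cdot\zeta]=-\int_q^1\mathbb E\big[\nabla^2f+\lambda|\nabla\nabla f|^2\big]=bs,\tag{S10}$$

$$\mathbb E|\zeta|^2=2\int_q^1\mathbb E\,|1+\lambda\nabla\nabla f|^2=2s\big(K-1/\alpha+O(\lambda)\big).\tag{S11}$$

The first identity is (6).

**Tangential motion.** On $G$, let $B$ be the boundary point nearest to $X_q$, and let $\Pi$ project onto the tangent plane at $B$. Put $U=1_G\Pi(Y-B)$. On $G$,

$$U=\Pi\,\delta W+\int_q^1x(p)\,\mathbb E[\Pi M_1\mid\mathcal F_p]\,dp .$$

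The force and the curvature are $\prec1$, so $|\Pi M_1|=m|\Pi n(Y)|\prec|U|$. Therefore

$$\|U\|_k\le C\sqrt s+\lambda s^{-\eta}\|U\|_k+O(s^k).$$

It follows that $U\prec\sqrt s$, and then that $U=\Pi\,\delta W+O_\prec(\lambda\sqrt s)$. Also $n(B)\cdot(Y-B)=g+O_\prec(s)$. With $\xi=\delta W'-\delta W$, we obtain on $G$

$$\zeta=(g'-g)\,n(B)+\Pi\xi+O_\prec(\lambda\sqrt s).\tag{S12}$$

The vector $\xi$ is independent of $\mathcal F_q$ and has covariance $2s$ times the identity.

**Isostaticity.** By (S7), three cases are decided at time $q$, up to negligible events.

- If $D(X_q)>s^{1/2-\eta}$, then $m=m'=0$. The drifts $x\,\mathbb E[M_1\mid\mathcal F_p]$ contribute nothing, and $\zeta=\xi+O_\prec(s)$.
- If $D(X_q)<-s^{1/2-\eta}$, then $m,m'>0$ and $\zeta=\Pi\xi+O_\prec(\lambda\sqrt s)$.
- The remaining case has probability at most $s^{\nu-O(\eta)}$, and there $|\zeta|\prec\sqrt s$.

Thus $\mathbb E|\zeta|^2=2s\big(K-\mathbb P(m>0)+o(1)\big)$. Comparison with (S11) gives $\mathbb P(m>0)=1/\alpha$.

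**The exponent.** When $m>0$, both $\zeta$ and $Y-B$ are $\prec\sqrt s$. Expand $D$ at $Y$, and use (S12) together with $\nabla\nabla D(B)\,n(B)=0$. This gives

$$mg'=M_1\cdot\zeta+\tfrac12m\;\xi\cdot\nabla\nabla D(B)\,\xi+O_\prec(\lambda s).$$

By (S7), $m$ is $\mathcal F_q$-measurable up to $O_\prec(\sqrt s/\lambda)$, so we can average over $\xi$. With (S10), for every $\eta>0$,

$$\mathbb E[mg']=\big(b+\mathbb E[m\nabla^2D(Y)]\big)s+O\big(s^{1-\eta}(\lambda+\sqrt s/\lambda)\big).$$

Compare this with (S9). If the coefficient of $s$ is nonzero, then $\nu=\omega$. If it vanishes, then $\nu\ge\min(2\omega,\frac12)$. Since $\nu<\frac12$, this is excluded whenever $\nu<2\omega$, and in particular when $\omega\ge\frac14$. This proves (iv).

## V. Wedges

Let $\mathcal R=\bigcup_j\mathcal R_j$ be a finite union of half-spaces, with distinct normals $n_j$ and signed distances $D_j$. Put $f_j=\varphi(q,D_j)$, so that $f\ge f_j$. The function $u=x^{-1}\log\sum_je^{xf_j}$ satisfies

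$$\mathcal Nu=\frac{x'}x\sum_je^{x(f_j-u)}(f_j-u)\le0 .$$

By (a), $e^{xf}\le\sum_je^{xf_j}$. In (S2), use this bound at the final time and $-f\le-f_j$ in the other terms. We obtain an inequality between the laws of whole paths,

$$\mathbb P\le\sum_j\mathbb P_j,\tag{S13}$$

where $\mathbb P_j$ is the law for $\mathcal R_j$ with the same initial density.

Under $\mathbb P_j$ the normal coordinate is $Z$ and the other coordinates are Brownian. By (S4) and (S13), the following statements therefore hold under $\mathbb P$. The limit $V=\lim(Y-X_q)/\lambda$ exists and has all moments. It is either zero, or equal to $|V|n_j$ with $Y$ on the $j$th hyperplane. Finally,

$$X_q=Y-\lambda V+O_\prec(\sqrt s).\tag{S14}$$

As in Sec. III, (S1) shows that $M$ is bounded in every $L^k$, that $M_1=V$, and that $m=|V|$.

Since $g\ge D_j(Y)$ under $\mathbb P_j$, the bound (S8) follows from (S13) and its validity for half-spaces. The lower bounds of Sec. III were local and still hold. This proves (iii).

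Writing (S14) at the times $q$ and $1-2s$ determines $Y$ and $\lambda V$ from the past, up to $O_\prec(\sqrt s)$. Hence

$$|\zeta|+\lambda|M_1'-M_1|\prec\sqrt s ,$$

and (S9) follows as before.

The three cases of Sec. IV are now decided by $D(Y_q)$ and $\lambda|M_q|$. If $D(Y_q)>s^{1/2-\eta}$, both replicas end inside $\mathcal R$, and $\zeta=\xi+O_\prec(s)$. If $\lambda|M_q|>s^{1/2-\eta}$, both end on the face whose normal is closest in direction to $M_q$, and $\zeta=\Pi\xi+O_\prec(s)$ with $\Pi$ tangent to that face. The remaining case is controlled by (S8). Isostaticity follows from (S11).

If $Y$ is on face $j$, then $M_1\cdot\zeta=mD_j(Y')$. Outside a negligible event, this equals $mg'$ in two situations:

- when $\lambda m>s^{1/2-\eta}$, since both sides then vanish;
- when $Y$ is farther than $Cs^{1/2-\eta}$ from every intersection of two of the hyperplanes.

Otherwise both quantities are $O(s^{1-2\eta}/\lambda)$. This last event has probability $O(s^{1/2-\eta})$ by (S13). Indeed, under each $\mathbb P_j$, some direction normal to a given intersection is a free Brownian coordinate. Therefore

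$$\mathbb E[mg']=bs+O(s^{3/2-3\eta}/\lambda).$$

Together with (S9) and $\nu<\frac12$, this forces $b>0$ and $\nu=\omega$. The proof of the theorem is complete. ∎

**A constraint on the hypotheses.** Suppose that (H2) holds down to the smallest overlap $q_m$. There $X$ is a centered Gaussian of variance $q_m$, and the saddle point equation of FHU reads $\alpha\mathbb E|M|^2=q_m/\lambda^2$. Gaussian integration by parts gives $\mathbb E[M_{q_m}\cdot Y_{q_m}]=-bq_m$. Then (S10) gives

$$b=-\mathbb E[m\,n(Y)\cdot Y].$$

For the perceptron, $b>0$ is the familiar requirement of a negative margin. For the ReLU machine with $\sigma>0$, we have $n\cdot Y>0$ on every face, so $b<0$. That machine therefore has no solution satisfying (H1) with a single marginal branch $[q_m,1)$.

## References

[1] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, J. Stat. Mech. (2014) P10009.

[2] S. Franz and G. Parisi, J. Phys. A **49**, 145001 (2016).

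[3] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. **2**, 019 (2017).

[4] S. Franz, S. Hwang and P. Urbani, *Jamming in multilayer supervised learning models*, Phys. Rev. Lett. **123**, 160602 (2019), arXiv:1809.09945.

[5] G. Parisi and F. Zamponi, *A proof of an identity for the critical exponents of jamming*, arXiv:2606.03300.

[6] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint (September 2026), github.com/openai/math.

[7] A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, arXiv:1402.5132.

[8] A. Jagannath and I. Tobasco, *A dynamic programming approach to the Parisi functional*, arXiv:1502.04398.

[9] A. Auffinger and W.-K. Chen, *On properties of Parisi measures*, arXiv:1303.3573.

[10] M. Wyart, Phys. Rev. Lett. **109**, 125502 (2012).
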